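# The worst-case branching factor of randomized planning: a power saving from adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with $K$ actions, $N$ next states per transition and discount factor $\gamma$, optimistic planning has the worst-case regret of a search with branching factor $NK$. No deterministic planner does better. We ask how far randomization can lower this factor. For fixed $K\ge2$ and finite $N$, we construct a planner whose expected regret corresponds to the branching factor $K(1+O((1-\gamma)^c))$, where $c>0$ depends only on $K$. No planner can go below $K$. When $N\ge2$, this rate requires adaptivity: planners that try all action sequences on scenarios fixed in advance have branching factor $K(1+\Omega(1/\log\frac1{1-\gamma}))$ as $\gamma\to1$. Randomization also strictly improves on $NK$ for every $\gamma$ and every $N\ge2$. The bounds count node expansions, and their constants are large.

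## 1 Introduction

An online planner explores the futures of the current state of a Markov decision process (MDP) and returns an action. Buşoniu and Munos (2012) showed that optimistic planning (OP) has simple regret $\tilde O(n^{-1/\beta})$ after $n$ node expansions, where $\beta$ is the near-optimality exponent. The worst case is $\beta=\log(NK)/\log(1/\gamma)$, which they interpret as an equivalent branching factor of $NK$. They argue that this cannot be improved, so that in the worst case uniform exploration is as good as any adaptive search.

That conclusion holds for deterministic planners. Our main contribution is to show that both parts of it fail for randomized ones. For fixed $N,K\ge2$ and $\gamma\to1$, the picture is as follows.

| Planners | Best worst-case branching factor |
|---|---|
| Deterministic | $NK$ |
| Randomized, scenarios fixed in advance | at least $K+\Omega(1/\log\frac1{1-\gamma})$ |
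| Randomized, adaptive | between $K$ and $K+O((1-\gamma)^c)$ |

In finite-horizon terms, $K^h\exp(O(h^{1-c}))$ expansions suffice to estimate a depth-$h$ value in $[0,1]$ within $1/4$. Fixed scenarios require $K^h\exp(\Omega(h/\log h))$.

Sample-based planning began with sparse sampling (Kearns et al., 2002). Bubeck and Munos (2010) reach branching factor $K$ when $K\gamma^2\ge1$, but compete only with open-loop action sequences. For closed-loop planning with finite $N$, the worst-case exponent in the guarantee for TrailBlazer (Grill et al., 2016) is $\max\{2,\log(NK)/\log(1/\gamma)\}$. The closest results use multilevel Monte Carlo. Beck et al. (2025) obtain polynomial cost independently of $N$. Belomestny (2026a,b) obtains lookahead cost $\exp(O(h+\log\frac1\alpha))$ at accuracy $\alpha$ for two actions, and exponents of order $\log K/(1-\gamma)$. These results fix the logarithm of the branching factor up to a constant multiple. We identify its limit and bound the remainder by a power of $1-\gamma$.

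Randomization was already known to help on Boolean game trees (Snir, 1985; Saks and Wigderson, 1986). Our proofs borrow multilevel sampling (Heinrich, 2001; Giles, 2008), reward shaping (Ng et al., 1999), and the mixture bound for logarithmic loss (Cesa-Bianchi and Lugosi, 2006). The flags of Section 3.2 are inspired by the prediction rule of Littlestone (1988).

Section 2 gives the setting and two tools. Section 3 describes the planner, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes. The supplementary material proves the second tool.

## 2 Background

We use the model of Buşoniu and Munos (2012). There are $K\ge2$ actions and at most $N$ successors per action, and rewards lie in $[0,1]$. Expanding a node of the planning tree reveals its children with their probabilities and rewards. The simple regret of the returned action $u$ is $\max_{u'}Q^*(x_0,u')-Q^*(x_0,u)$.

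A planner knows $N,K,\gamma$ and its budget $n$. It has *branching factor* $\kappa$ if its expected regret is
$$O\big(n^{-\log(1/\gamma)/\log\kappa}\big)$$
uniformly over these MDPs.

A *tree problem* is a planning tree of finite depth whose only payoffs are numbers in $[0,1]$ at the leaves. For a function $b$ on the leaves, $\mathcal Tb(v)$ is the optimal expected value of $b$ from node $v$. We omit $v$ at the root, and write $V$ for the optimal value of the true payoff. The product of the transition probabilities leading to $v$ is $P(v)$.

The *offset* of action $u$ at $v$ is
$$\Delta_b(v,u)=\mathcal Tb(v)-\mathrm E[\mathcal Tb(v')\mid v,u]\ge0.$$
Let $\Delta_b(\ell)$ be the sum of the offsets on the path to leaf $\ell$. By telescoping, every policy $\pi$ satisfies $\mathrm E_\pi b=\mathcal Tb-\mathrm E_\pi\Delta_b$.

**Lemma 1.**

(a) *If $|G-b|\le R$, then $\mathcal TG-\mathcal Tb$ is the optimal value of the payoff $G-b-\sum\min\{\Delta_b(v,u),2R\}$, where the sum runs along the path.*

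(b) *If $z\ge0$, and $\psi\in[0,1]$ vanishes wherever $\Delta_b(\ell)>R$, then $\mathcal T(b+z)\ge\mathcal Tb+\mathcal T(\psi z)-R$.*

*Proof.* (a) The function $W=\mathcal TG-\mathcal Tb\in[-R,R]$ satisfies $W(v)=\max_u(\mathrm EW(v')-\Delta_b(v,u))$. A truncated offset gives a term at most $-R$, so truncation does not change the maximum.

(b) Follow an optimal policy for $\psi z$ until its next action would take the accumulated offset above $R$. From then on, use actions of offset zero. The total offset is at most $R$, and no leaf with $\psi>0$ loses probability. □

Generate all transitions at depth $d$ from one uniform variable $\omega_d$. A *scenario* $\omega=(\omega_1,\dots,\omega_h)$ then selects one leaf for each of the $K^h$ action sequences. It contains a node $v$ with probability $P(v)$.

A *scenario estimator* draws scenarios by putting independent noise on the edges of a tree of fixed shape, with repetitions allowed. For each scenario it observes random payoffs in $[0,1]$ for all action sequences. Given the noise, these payoff vectors are independent and have the true payoffs as means. Let $S(h,\alpha)$ be the least number of scenarios that guarantees root mean square (RMS) error $\alpha$, for arbitrary payoffs depending on actions and noise. The same number suffices for the value of a given first action.

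**Lemma 2.** *For every $g>0$ there is $\theta=\theta(K,g)$ such that $S(h,\alpha)\le e^{gh}\alpha^{-\theta}$ for all $h\ge0$ and $\alpha>0$.*

Proposition 3 shows that such estimators alone cannot give our main bound. We use them only on short blocks.

## 3 An adaptive planning algorithm

We cut the tree into blocks and compute lower bounds in increasingly expensive rounds. Lemma 2 carries a lower bound through a block at the price of a delay of one round. The algorithm offsets this delay in three ways:

- If many paths are about equally good, it looks ahead on a random few.
- If few paths are good, it flags them and looks ahead on those.
- If new gains are rare, it verifies a gain only after seeing one. If they are common, uniform sampling finds part of them early.

### 3.1 Rounds and coins

Fix a large block length $a$, and put
$$Q=K^a,\qquad B=e^{a/(64K^2)},\qquad \Lambda=e^{c_1a},\qquad \epsilon=e^{-c_2a},$$
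$$\delta=\Lambda^{-3},\qquad \eta=\delta^4,\qquad \zeta=\eta^3 .$$
Note that $Q\ge B^{100}$. By Lemma 2, we can choose first $c_1>0$ and then $c_2>0$, depending only on $K$, so that for large $a$,
$$\Lambda\zeta^{-2}\le B^{1/20},\qquad S(a+1,\zeta/a)\le B^{1/20},\qquad \epsilon^{-4}S(a,\epsilon^2)\le\sqrt\Lambda. \tag{1}$$
Let $j$ be the least integer with $B^{j-10}\ge(NK)^a$. It does not depend on $a$. Throughout the construction and its analysis, implicit constants depend only on $N$ and $K$, and $o(\cdot)$ refers to $a\to\infty$.

Pad the depth to a multiple of $a$ with dummy levels. *Layer $i$* consists of the nodes at height $ia$. Its error scale and budget in round $t\in\mathbb Z$ are
$$w_t=2e^{\eta(i\sqrt\epsilon-4t)},\qquad n_t=(NK)^a\big((1+\epsilon)Q\big)^iB^t.$$

For $t\ge1$, each node of the layer has a *coin* $\xi_t$. This is a procedure that returns 0 or 1 and uses fresh randomness at every toss. The coins define deterministic numbers
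$$f_t=0\quad(t\le0),\qquad f_t=f_{t-j}+4w_t(\mathrm E\xi_t-\eta^2)\quad(t\ge1). \tag{2}$$
Write $x_t=V-f_t$ and $\rho_t=(f_{t+5}-f_{t-j})^+/w_t$, and define the potential
$$\Psi_t=x_t+4\eta(x_t+x_{t+1}+x_{t+2})+\eta\sum_{r\ge3}e^{\eta r}x_{t+r}.$$
We maintain three invariants at every node:

- **(I1)** $f_{t-1}-5\eta^2w_t\le f_t\le V$ for all $t$.
- **(I2)** $\Psi_t\le w_t$ for all $t$.
- **(I3)** A toss of $\xi_t$ uses at most $n_t(1+\Lambda\rho_t)$ expansions in expectation.

They imply $0\le x_t\le w_t$ and $\rho_t\le2$. At layer 0 the value is known, and we set $\mathrm E\xi_t=(V-f_{t-j})/(4w_t)$.

Now fix a node $s$ in the next layer and consider its block of $a$ levels. Unprimed quantities refer to the leaves of this block, and primed ones to $s$. Call an estimate *accurate* in round $t$ if its error is $O(\zeta w_t)$, except with probability $e^{-a^2}$. We use two operations.

*Reading $f_t$.* Unroll (2), and toss $\xi_{t-kj}$ a total of $\lceil2^k\zeta^{-2}\rceil$ times for each $k\ge0$ with $t-kj\ge1$. The RMS error is $O(\zeta w_t)$. The median of $O(a^2)$ repetitions is accurate, and by (1) it costs at most $B^{1/10}n_t$ in expectation.

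*Backing up.* Suppose $G$ assigns to each leaf one of its values $f_{t'}$ with $|t'-t|\le10$. Read $f_{t-j}$ at all leaves, which is cheap by the choice of $j$. Use the result as $b$ in Lemma 1(a), with $R=O(w_t)$, and clip readings of $G$ to $[b-R,b+R]$. The shaped payoff has range $O(aw_t)$. By (1) and a median, $B^{1/10}$ scenarios give an accurate estimate of $\mathcal TG$ at any node, or for any action there.

A toss will involve $e^{O(a)}$ estimates, so all succeed except with probability $e^{-a^2+O(a)}$. Failures change coin means by $o(\eta^2)$ and expected costs by $o(n_t/\Lambda)$. The bounds below absorb these terms.

Let $\mathrm U$ denote expectation over the leaf reached by uniformly random actions. With $b=f_{t-j}$, define
$$\psi_t(\ell)=\operatorname{clip}_{[0,1]}\Big(2-\frac{\Delta_b(\ell)}{\delta w_t}\Big),\qquad \mu_t=\mathrm U[\psi_t\rho_t].$$
Thus $\mu_t$ measures how common new gains are among leaves of small offset. Reading $b$ everywhere gives $\psi_t$ within $O(a\zeta/\delta)=o(\eta^2)$. Sampling $O(a^2\zeta^{-2})$ leaves then gives $\mu_t$ to the same precision.

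### 3.2 Flags

Consider an auxiliary problem on the block. Before each decision, a uniformly random *preferred action* is announced. A counter records how often the preferred action is taken. The payoff is $f_{t+1}$ if the final count is at least $k_0=5a/(4K)$, and $f_{t-1}$ otherwise. Let $D_t(v,k)$ be the optimal value at $v$ with count $k$, before the announcement.

To back up this problem, include each announcement in the preceding noise variable, with one dummy level on top. By Hoeffding's inequality, at most $B^{-8}Q$ leaves of a scenario from $(s,0)$ require $f_{t+1}$.

For $t\ge1$ we define a random set $F_t$ of *flagged* leaves. Assign counts to nodes from the top down, starting with 0. At a node $v$ with count $k$:

1. Choose a *favorite* action that maximizes an accurate estimate of $\mathrm E[D_t(v',k+1)\mid v,u]$.
2. Draw an independent uniform action $\phi$.
3. Give the children under $u$ the count $k+1$ if $\phi$ equals $u$ or the favorite. Otherwise give them the count $k$.

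A leaf is flagged if its count is below $k_0$. For $t\le0$, let $F_t$ be empty. Within a toss, these choices are computed only when needed and are then remembered.

### 3.3 Tossing a coin

A *rollout* in round $t$ draws one scenario and gives each of its leaves a bit. With probability $1-\psi_t(\ell)$, as estimated, the bit is 0. Otherwise:

- an unflagged leaf, $\ell\notin F_{t-2}$, tosses $\xi_t$;
- a flagged leaf reads $f_{t+4}$ and draws a bit with mean $(f_{t+4}-f_{t-j})/(4w_t)$, as estimated and clipped to $[0,1]$.

Bits then pass upward. If all $K$ children of a node in the scenario hold 0, so does the node. Otherwise the node estimates its $K$ optimal action values for these leaf bits, to RMS error $\epsilon^2$, using fresh scenarios. It takes the bit of the child under the best estimated action. The rollout returns the bit at $s$.

**Algorithm 1: one toss of $\xi'_t$ at $s$**

1. Expand the block. Estimate $f'_{t-j}$ and the following *targets*:
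   - **(T1)** $f'_{t-1}$ and $\mathcal Tf_{t-1}$;
   - **(T2)** $D_t(s,0)$;
   - **(T3)** $\mathcal T(f_{t+4}\text{ on }F_{t-r},\ f_{t-1}\text{ elsewhere})$, for $4\le r\le\eta^{-2}$;
   - **(T4)** $\mathcal Tf_{t'-j}+(\mu_{t'}-2\delta)w_{t'}$, for $t\le t'\le t+3$.
2. From these estimates, form $q=\operatorname{clip}_{[0,1]}\big((\text{largest target}-f'_{t-j})/(4w'_t)\big)$. Draw a bit $X_1$ with mean $q$.
3. Test whether the estimates satisfy $\mu_t\le4\delta$ and $f'_{t-j}\le\mathcal Tf_{t-j}+\delta w_t$. If not, return $X_1$.
4. Let $X_2$ be a rollout, replaced by 0 with probability $\epsilon$. If $X_1=X_2=0$, return 0.
5. Estimate the mean of $X_2$ within $\epsilon$ from $O(a^2\epsilon^{-2})$ fresh copies. Return $X_2$ if this estimate is at least $q+2\epsilon$, and $X_1$ otherwise.

The recursion terminates, since $s$ calls its own coins only in earlier rounds.

## 4 Analysis of the planner

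**Theorem 1.** *For each $K\ge2$ there is $c\in(0,1)$ such that the following hold for every finite $N$, with a constant $C=C(N,K)$.*

(a) *Let $0<\alpha\le1/2$ and $L=\log(1/\alpha)$. The value of any tree problem of depth $h$ can be estimated within $\alpha$, with probability at least $1-\alpha$, using at most*
$$K^h\exp\big(C(h^{1-c}L^c+L)\big)$$
*expansions.*

(b) *For every $\gamma\in(0,1)$, some randomized planner has branching factor at most $K\exp(C(1-\gamma)^c)$.*

(c) *If $N\ge2$, then for every $\gamma\in(0,1)$ some randomized planner has branching factor strictly below $NK$.*

We assume (I1)–(I3) at the leaves of the block and prove them at $s$. Let $\mathrm E^*$ denote expectation over the flags and over the leaf reached by a fixed optimal policy. Thus $V(s)=\mathrm E^*V$.

**Lemma 3.** *For $t\ge1$, a leaf reached by uniform actions is in $F_t$ with probability at most $B^{-8}$. Moreover,*
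$$D_t(s,0)\ge\mathrm E^*\big[f_{t-1}\mathbf 1_{F_t}+f_{t+1}\mathbf 1_{F_t^c}\big]-O(a\zeta w_t).$$

*Proof.* Under uniform actions, the count increases at each step with conditional probability $2/K-1/K^2\ge3/(2K)$. Hoeffding's inequality bounds the flag probability by $e^{-a/(8K^2)}=B^{-8}$.

For the second claim, let $u^*$ be the optimal action at $v$, and suppose $\phi$ is announced. If $\phi$ is the favorite, playing it yields at least $\mathrm E[D_t(v',k+1)\mid v,u^*]-O(\zeta w_t)$. In all other cases, play $u^*$. Up to $O(\zeta w_t)$, this matches the value of following $u^*$ with the count used for flagging. Sum over the $a$ levels. □

**Lemma 4.** *For $t\ge1$, we have $f'_t\le V(s)$, and $f'_t$ is at least the expectation of each target minus $5\eta^2w'_t$. In particular, (I1) holds at $s$, and $x'_t\le2w_t$.*

*Let $b=f_{t-j}$, and let $\tilde f_t$ equal $f_{t+4}$ on $F_{t-2}$ and $f_t$ elsewhere. If $\mu_t\le3\delta$ and $f'_{t-j}\le\mathcal Tb+\delta w_t/2$, then*
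$$f'_t\ge f'_{t-j}+\mathrm E^*[\psi_t(\tilde f_t-b)]-O(\epsilon w_t). \tag{3}$$

*Proof.* We use induction on $t$, so that $0\le x'_{t-j}\le3w_t$. Every target is at most $V(s)$. For (T4), this follows from Lemma 1(b) with $z=V-f_{t'-j}\ge w_{t'}\rho_{t'}$. Hence the clipping of $q$ at 1 is inactive, and
$$q\le x'_{t-j}/(4w'_t)+o(\eta^2).$$

Condition on the flags and on step 1, and suppose the test in step 3 passes. The leaf bits have means
$$y=\psi_t(\tilde f_t-b)/(4w_t)+O(\eta^2).$$
Put $Y=\mathcal Ty$. Lemma 1(b) with $z=(f_{t+4}-b)^+$, together with (I1) and the test, gives
$$4w_tY\le\mathcal Tf_{t+4}-f'_{t-j}+5\delta w_t. \tag{4}$$

Skipping a choice between bits that are all zero does not change the result. A rollout therefore has the law of the leaf bit under a randomized policy that loses $O(\epsilon^2)$ per level. The mean $m$ of $X_2$ consequently satisfies
$$Y-O(\epsilon)\le m\le(1-\epsilon)Y.$$

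For the same reason, we may treat step 5 as always executed, independently of $X_1$ and $X_2$. It selects $X_2$ only if $m\ge q+\epsilon$, and it always does so if $m\ge q+3\epsilon$. The selected mean is thus at least $\max\{q,m-3\epsilon\}$.

If $X_2$ is selected, then $Y\ge\epsilon$ and $m\le Y-\epsilon^2$. Since $\delta=o(\epsilon^2)$, (4) gives $4w'_tm\le x'_{t-j}$. In all cases, then, the margin $\eta^2$ in (2) ensures $f'_t\le V(s)$.

The lower bound $q$ on the selected mean gives the claim about targets, and (T1) then gives (I1) and $x'_t\le2w_t$. Under the additional hypotheses the test passes, and the lower bound $m-3\epsilon$ gives (3). □

**Lemma 5.** *Invariant (I3) holds at $s$.*

*Proof.* Again we use induction on $t$. A favorite for $F_{t'}$ at depth $d$ costs at most $KB^{1/5}K^{a-d}n_{t'+1}$. Flagging a whole scenario therefore costs at most $B^{1/4}Qn_{t'+1}$.

In step 1, the values $f_{t+1}$ in (T2) and $f_{t+4}$ in (T3) are read on an expected fraction at most $B^{-8}$ of the sampled leaves. The other readings in (T1)–(T3) concern rounds at most $t-1$. Target (T4) costs $O(B^{1/5}n_{t+8})$. By (1), $Q\ge B^{100}$ and the choice of $j$, step 1 costs at most $B^{-1/2}Qn_t$ in total.

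Suppose the test passes. Split the cost of each leaf toss into a basic part $n_t$ and an excess $\Lambda\rho_tn_t$.

For the excess and the flags, charge as though every decision in every rollout were computed and step 5 were always run. By (1), each leaf $\ell$ would be visited at most $\Lambda P(\ell)$ times in expectation. The total excess is then
$$O\big(\Lambda^2(\mu_t+\eta^2)Qn_t\big)=O(Qn_t/\Lambda).$$
Computing $F_{t-2}$ and reading its leaves costs $O(\Lambda B^{-3/4}Qn_t)$, which is smaller.

It remains to count the basic parts. The first scenario costs at most $Qn_t$. Given that it contains $v$, a decision at $v$ is needed with probability at most $K\,\mathcal Ty(v)$. At each depth, the average of $\mathcal Ty(v)$ under uniform actions is at most $Y$. These decisions therefore cost $O(aS(a,\epsilon^2)YQn_t)$.

Step 5 runs with probability at most $q+Y$, and its basic cost is $O(a^3\epsilon^{-2}S(a,\epsilon^2)Qn_t)$. By Lemma 4, $\mathrm Eq=O(\rho'_t+\delta)$. By (4) and target (T1) of round $t+5$, also $Y=O(\rho'_t+\delta)$.

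Altogether, the expected cost is at most
$$Qn_t\big[1+O(1/\Lambda)+\Lambda^{2/3}(\rho'_t+\delta)\big]\le n'_t(1+\Lambda\rho'_t).\qquad\square$$

The next lemma shows that the delays almost cancel.

**Lemma 6.** *Invariant (I2) holds at $s$.*

*Proof.* Fix $t\ge1$ and write $w=w_t$. Since $w'_t=e^{\eta\sqrt\epsilon}w$, it suffices to prove $\Psi'_t\le w+O(\eta\epsilon w)$.

*Case 1: $f'_t\ge\mathrm E^*f_{t-j-1}+\delta^2w$.* By (T1) and (I1),
$$x'_{t+r}\le\mathrm E^*x_{t+r-j-1}+O(\eta^2w_{t+r})\qquad(r\ge0).$$
Using the case assumption for the first term of the potential gives
$$\Psi'_t\le\mathrm E^*\Psi_{t-j-1}-\delta^2w+O(\eta^2w)\le w,$$
because $w_{t-j-1}=w+O(\eta w)$ and $\delta^2=\sqrt\eta$.

*Case 2: $f'_t<\mathrm E^*f_{t-j-1}+\delta^2w$.* Take $t\le t'\le t+3$ and $b=f_{t'-j}$. By (T1) and (I1), the numbers $\mathrm E^*b$, $\mathcal Tb$ and $f'_{t'-j}$ all lie between $\mathrm E^*f_{t-j-1}$ and $f'_t$, up to $O(\eta^2w)$. They therefore agree within $O(\delta^2w)$.

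Target (T4) now forces $\mu_{t'}\le2\delta+O(\delta^2)$, so (3) applies in round $t'$. Also $\mathrm E^*\Delta_b=\mathcal Tb-\mathrm E^*b=O(\delta^2w)$, so Markov's inequality gives $\mathrm E^*[1-\psi_{t'}]=O(\delta)$. Hence
$$f'_{t'}\ge\mathrm E^*\tilde f_{t'}-O(\epsilon w)\qquad(t\le t'\le t+3). \tag{5}$$

We bound the terms of $\Psi'_t$ as follows.

- For the first term, use (T2) and Lemma 3.
- For the other terms in rounds $t,\dots,t+3$, use (5). Keep the gain on $F_t$ in round $t+2$. In the other three rounds, use only $\tilde f_{t'}\ge f_{t'}-O(\eta^2w)$.
- For rounds $t+r$ with $4\le r\le\eta^{-2}$, use (T3) with the set $F_t$.
- For larger $r$, the bound $x'_{t+r}\le2w_{t+r}$ contributes $O(\eta^2w)$ in total.

The set $F_t$ has the same law in all these calls. Therefore $\Psi'_t\le\mathrm E^*X+O(\eta\epsilon w)$, where $X$ is given below. To shorten the formulas, shift indices so that $t=0$, and put $\lambda=e^\eta$.

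At an unflagged leaf,
$$X=x_1+4\eta(x_0+x_1+x_2)+\eta\lambda^3x_3+\eta\sum_{r\ge3}\lambda^{r+1}x_r.$$
Subtracting the next potential gives
$$X-\Psi_1=4\eta x_0+\eta(\lambda^3+\lambda^4-4)x_3+\eta(\lambda-\lambda^{-1})\sum_{r\ge4}\lambda^rx_r\le4\eta\Psi_0.$$
Thus $X\le(e^{-4\eta}+4\eta)w=w+O(\eta^2w)$.

At a flagged leaf,
$$X=x_{-1}+4\eta(x_0+x_1+x_6)+\eta\lambda^3x_3+\eta\sum_{r\ge8}\lambda^{r-4}x_r,$$
whereas
$$\lambda^{-4}\Psi_{-1}=x_{-1}+4\eta(x_0+x_1)+\eta\sum_{r=2}^7x_r+\eta\sum_{r\ge8}\lambda^{r-3}x_r+O(\eta^2w).$$
By (I1), $4x_6\le x_2+x_4+x_5+x_6+O(\eta^2w)$. So $X\le\lambda^{-4}\Psi_{-1}+O(\eta^2w)\le w+O(\eta^2w)$. This completes Case 2.

Finally, let $t\le0$, in the original indexing. We have $x'_t\le1\le w'_t/2$, and we now know that $x'_{t+r}\le w'_{t+r}$ for all $r$. Hence $\Psi'_t\le(\frac12+12\eta+\frac13)w'_t\le w'_t$. □

*Proof of Theorem 1.* At layer 0, $x_t=4\eta^2w_t$ for $t\ge1$. The invariants follow directly, using the last paragraph above for $t\le0$. By Lemmas 4–6, they hold at every layer.

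(a) At the root, read $f_t$ for the first $t$ with $w_t\le\alpha/2$. This $t$ is at most $h\sqrt\epsilon/(4a)+O(L/\eta)$. Put $g=\sqrt\epsilon$, and choose $p=p(K)>0$ so that $a/\eta\le g^{-p}$ for large $a$. The expected cost is then at most
$$K^h\exp\big(gh+O(g^{-p}L)\big).$$
As $a$ varies, $g$ runs through a geometric sequence. Choose the available value closest to $(L/h)^{1/(p+1)}$. This gives the stated bound in expectation, with $c=1/(p+1)$. To make it a hard budget, stop each reading at ten times this bound and take the median of $O(L)$ readings.

(b) Truncate the MDP at depth $h$, and use $1-\gamma$ times the partial return as the leaf payoff. Estimate the value of each root action with $\alpha=\gamma^h$, and return the best. The expected regret is $O(\gamma^h)$. For $\gamma\ge1/2$, part (a) bounds the cost by $K^{h+1}\exp(O(h(1-\gamma)^c))$. For $\gamma<1/2$, use exhaustive search and enlarge $C$.

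(c) First expand the tree completely to depth $d=\lceil(1-\sigma)h\rceil$. Let $b$ be the normalized return over these $d$ steps. Its offsets are known, and it is within $\gamma^d$ of the payoff. By Lemma 1(a), it remains to solve a tree problem with range $O(h\gamma^d)$ to absolute accuracy $\gamma^h$. This is part (a) with $L=\sigma h\log(1/\gamma)+O(\log h)$. For a small fixed $\sigma>0$, both stages grow in $h$ at a rate strictly below $NK$. □

## 5 Lower bounds

### 5.1 Arbitrary and deterministic planners

The following two limits are known (Kearns et al., 2002; Buşoniu and Munos, 2012). We include proofs to make their scope explicit.

**Proposition 2.** *Every planner has branching factor at least $K$. Every deterministic planner has branching factor at least $NK$.*

*Proof.* For the first claim, take a deterministic tree. Put reward 1 on the transitions leaving one uniformly chosen node of depth $D$, and 0 elsewhere. With $n\le K^D/4$, the planner expands this node with probability at most $1/4$. Otherwise it acts as on the zero-reward tree, where its answer is correct with probability $1/K$. Its expected regret is at least $\gamma^D/4$.

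For the second claim, run the planner on the zero-reward tree with uniform probabilities and $n\le(NK)^D/(2K)$. Below a root action that it does not return, put reward 1 on all transitions leaving unexpanded nodes of depth $D$. The run is unchanged, and the regret is at least $\gamma^D/2$. □

### 5.2 Scenarios fixed in advance

A *scenario planner* chooses a set of scenarios, and a depth for each, independently of the rewards. It may choose them at random. It then expands all action sequences along those scenarios. Uniform planning and the estimators of Lemma 2 are of this kind.

**Proposition 3.** *Let $N\ge2$. Every scenario planner has branching factor at least $Ke^{1/(5m)}$, where*
$$m=\max\Big\{7,\Big\lceil\log_2\frac{8\log K}{\log(1/\gamma)}\Big\rceil\Big\}.$$
*Moreover, estimating every depth-$h$ value within $1/4$, with probability $3/4$, requires $K^h\exp(\Omega(h/\log h))$ expansions of such a planner.*

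*Proof.* For any $m\ge7$, we define random trees of types 0 and 1, and of order $J$. At order 0, the tree is a leaf whose payoff is its type.

At order $J$, the first stage has $m$ deterministic levels, followed by $m$ levels with fair binary outcomes $o_d$. Draw an independent fair bit $z(u_{1:d})$ for each action sequence of length $m<d\le2m$. A node at the end of the stage is *alive* if, for all these $d$,

- $z(u_{1:d})=1$, in a tree of type 1;
- $z(u_{1:d})=o_d$, in a tree of type 0.

Attach independent trees of order $J-1$, of type 1 at alive nodes and of type 0 elsewhere. Transitions and state labels do not depend on the types.

*Values.* In type 0, every policy reaches an alive node with probability exactly $2^{-m}$. By induction,
$$V\le1-(1-2^{-m})^J.$$

In type 1, we claim that $V=1$ with probability at least $1-2^{-m-1}$. Fix the first $m$ actions, and use only two actions afterward. The probability $p_d$ that some sequence survives $d$ more levels satisfies $p_0=1$ and $p_{d+1}=p_d-p_d^2/4$. Hence $p_m\ge1/(m+1)$.

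By induction, all $2^m$ subtrees following a surviving sequence have value 1 with probability at least $1/2$. There are at least $2^m$ independent choices of the first $m$ actions. The failure probability is therefore at most $\exp(-2^m/(2m+2))\le2^{-m-1}$.

*Observations.* Any fixed set of fewer than $2^J$ scenarios produces the same law of observations under both types. This is trivial for $J=0$.

For $J\ge1$, at most one first-stage outcome sequence is shared by $2^{J-1}$ or more scenarios. Below all the others, the law of the observations does not depend on the attached types, by induction. Along the exceptional sequence, flipping $z(u_{1:d})$ whenever $o_d=0$ converts one rule for being alive into the other. The attached types along it therefore have the same joint law.

*Regret.* Let one random root action lead to type 1 and the others to type 0. Pay the leaf payoffs on the transitions leaving depth $D=2mJ+1$. A scenario planner with $n<2^JK^D$ learns nothing about which action is special. Its expected regret is at least $\frac14\gamma^D(1-2^{-m})^J$. Letting $J\to\infty$, with $m$ as in the statement, gives
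$$\log\kappa\ge\frac{\log K+(\log2)/(2m)}{1+2^{-m}/(m\log(1/\gamma))}\ge\log K+\frac1{5m}.$$

For the finite-horizon claim, take $m=\lceil\log_2h\rceil+7$ and $J=\lfloor h/(2m)\rfloor$, and pad at the bottom. Type 0 has value below $0.01$, while type 1 has value 1 with probability above $0.99$. Hence $2^J$ distinct scenarios are needed, and these take $\Omega(2^JK^h)$ expansions. □

## 6 Conclusions

The factor $N$ in the worst-case bound for OP is a cost of determinism. For fixed $N,K\ge2$, the best randomized branching factor tends to $K$ as $\gamma\to1$. Adaptive planners approach this limit at a polynomial rate in $1-\gamma$, while scenario planners approach it at best logarithmically.

We have not determined the exact second-order term for adaptive planners. Our exponent $c$ is very small, and the construction is not meant for practical use. The guarantee is also a worst-case one. It remains to combine it with the near-optimality exponent, so that $K$ is replaced by a branching factor of near-optimal actions.

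## References

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint version: arXiv:2303.03390.

Belomestny, D. (2026a). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

Belomestny, D. (2026b). When does noise make optimal planning easier? arXiv:2612.32437.

Bubeck, S. and Munos, R. (2010). Open loop optimistic planning. *COLT*.

Buşoniu, L. and Munos, R. (2012). Optimistic planning for Markov decision processes. *AISTATS*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Giles, M. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Grill, J.-B., Valko, M., and Munos, R. (2016). Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NIPS*.

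Heinrich, S. (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.

Kearns, M., Mansour, Y., and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2.

Ng, A., Harada, D., and Russell, S. (1999). Policy invariance under reward transformations. *ICML*.

Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*.

Snir, M. (1985). Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 38.

## Supplementary material: proof of Lemma 2

Parameters here are local to this section. Call $g\ge0$ *admissible* if $S(h,\alpha)\le e^{gh}\alpha^{-\theta}$ for some $\theta\ge2$ and all $h,\alpha$. We show that admissible rates exist, and then that their infimum is zero.

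All value estimates are clipped to $[0,1]$. The constant estimate $1/2$ gives $S(h,\alpha)=0$ for $\alpha\ge1/2$, and averaging gives $S(0,\alpha)\le\alpha^{-2}$. Padding shows that $S$ is nondecreasing in $h$.

An estimator run from a noise prefix serves all action prefixes at once. We may therefore produce the payoffs of one estimator by running others from prefixes of its scenarios. The result is again a scenario estimator. No independence between actions is used below.

### A. From one depth to all depths

**Claim.** *Let $M\ge1$ and $\theta\ge4$ be integers. Put $\xi=1/(24M\theta)$ and $k=\xi^{-2}$. If $S(M,\xi)\le S_0$ and $2^\theta\ge70MkS_0$, then $M^{-1}\log(8kS_0)$ is admissible.*

*Proof.* Let $A=8kS_0$. We prove $S(iM,\alpha)\le T:=A^i\alpha^{-\theta}$ by induction on $i$, and then on $\lceil\log_2(1/\alpha)\rceil$. Assume $i\ge1$ and $\alpha<1/2$.

At nodes in the top $M$ levels and at depth $M$, induction provides estimators $X_l$, $l\ge1$, with error $2^l\alpha$ and size at most $2^{-l\theta}T$. They are constant for large $l$. Put $\Phi=\mathrm EX_1$, so that $|\Phi-V|\le2\alpha$. At depth $M$, let $F$ be the mean of an estimator with error $(1-1/\theta)\alpha$. Its size is at most $4T/A$.

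Averages of $k$ runs estimate $\Phi$ and $F$ with RMS errors $2\alpha\xi$ and $\alpha\xi$. To estimate $\mathrm E[\Phi(v')\mid v,u]$, use
$$\mathrm E\Phi(v')=\tfrac12+\sum_{l\ge1}\mathrm E[X_l(v')-X_{l+1}(v')],$$
with $k8^l$ samples for each nonzero term. The RMS error is at most $3\alpha\xi$, and the size is at most $32k2^{-\theta}T$.

Consider the depth-$M$ payoff
$$F-\Phi+\sum_{\text{path}}\operatorname{clip}_{[-4\alpha,4\alpha]}\big(\mathrm E[\Phi(v')\mid v,u]-\Phi(v)\big).$$
With $V$ in place of $F$, its value would be $V-\Phi$ at the root. Indeed, the upper clipping is inactive, and the lower clipping is harmless as in Lemma 1(a). Its actual value is therefore within $(1-1/\theta)\alpha$ of $V-\Phi$.

Estimate each term, clipping $F-\Phi$ to $[-3\alpha,3\alpha]$. The sampled payoff has range $(8M+6)\alpha$ and bias at most $(5M+3)\alpha\xi$. Apply the depth-$M$ estimator and add an estimate of $\Phi$ at the root. The RMS error is at most
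$$(1-1/\theta)\alpha+(13M+11)\alpha\xi\le\alpha.$$
The size is at most $35MkS_02^{-\theta}T+4kS_0T/A\le T$.

For other depths, padding costs a factor $A\le2^\theta\le\alpha^{-\theta}$. □

Since $S(1,\xi)\le K\xi^{-2}$, the claim with $M=1$ and large $\theta$ gives an admissible rate. Taking $\theta=\lceil2(g+1)M\rceil$ also shows that, for large $M$,
$$S(M,M^{-3})\le e^{gM}\quad\Longrightarrow\quad g+O(M^{-1}\log M)\text{ is admissible}. \tag{6}$$

### B. Improving a positive rate

Suppose the infimum $g_*$ of the admissible rates is positive. Choose an integer $\nu$ with $(1+\log(\nu+1))/\nu\le g_*/2$, and put $\tau=e^{-8}K^{-2\nu}/8$. Fix an admissible $g<g_*+\tau g_*/16$.

We prove that, for $w\le1$ and large multiples $m$ of $2\nu$,
$$S\big(h+m,(1-\tau/2)w\big)\le e^{gm}\,\Pi\,\max\big\{1,\ S(h,w),\ e^{-g_*m/4}S(h,w/2)\big\}. \tag{7}$$
Here and below, $\Pi$ stands for factors $(m/w)^{O(1)}$, with constants independent of $h,m,w$.

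Work in the top $m$ levels, and measure heights from depth $m$. At height 0, let $f$ and $F$ be the means of smallest estimators with errors $w$ and $w/2$. Put
$$\Phi=\mathcal Tf,\qquad W=\frac{V-\Phi+w}{2w}\in[0,1],\qquad \Delta=\frac{\Delta_f}{2w}.$$
Then $W(v)=\max_u(\mathrm EW(v')-\Delta(v,u))$.

Let $\xi=\tau^2w/m$. Using the rate $g$ at accuracy $\xi$, we obtain estimates $\hat\Delta\ge0$ with mean absolute error at most $\tau^2/m$. At height 0, averaging estimates
$$U=\frac{F-f+w/2}{2w}\in[W-\tfrac12,W]$$
by some $\hat U$ with mean absolute error at most $\tau/2$.

*A test.* Let $J=m/\nu$. For $1\le j\le J$, define a random variable $Z_j\in(0,1]$ at nodes of height at most $j\nu$. At height 0, put $Z_j=\operatorname{clip}_{[0,1/2]}\hat U+\tau/2$.

At a node $v$ of height $r\ge1$, sample
$$Y_{i,u}=e^{-\hat\Delta(v,u)/\tau}Z_i(v')\qquad(\lceil r/\nu\rceil\le i\le j),$$
where $v'$ is a successor under $u$. Use fresh randomness for each $i$ and for each of the two factors. Set
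$$Z_j(v)=\frac{\sum_u\prod_{i\le j}Y_{i,u}}{\sum_u\prod_{i<j}Y_{i,u}}.$$

*Upper bound.* We claim that $\mathrm EZ_j\le W+\tau(1+r/m)$ at height $r$. This holds at height 0. Above it, $Z_j$ averages the $Y_{j,u}$ with weights independent of them. The induction step follows from $Z_j\le1$ and the two inequalities
$$\mathrm Ee^{-\hat\Delta/\tau}\le e^{-\Delta/\tau}+\tau/m,\qquad e^{-\Delta/\tau}(W+\Delta+z)\le W+z\quad(z\ge\tau).$$
In particular, $\mathrm EZ_j\le W+2\tau$.

*Lower bound.* Suppose $W\ge1-\tau$ at the root. Let $v_m,\dots,v_0$ be the nodes visited by an optimal policy, indexed by height. Then
$$\mathrm E\sum\Delta+\mathrm E[1-W(v_0)]\le\tau.$$
Hence $\mathrm E\sum\hat\Delta\le2\tau$. By Markov's inequality, $\Pr(\hat U<1/4)\le6\tau$, which gives $\mathrm E\log Z_j(v_0)\ge-2$.

At a fixed node, couple the $Z_j$ through one array $(Y_{i,u})$. Their product telescopes to $K^{-1}\sum_u\prod_iY_{i,u}$. For every action $u$, therefore,
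$$\sum_j\mathrm E\log Z_j(v)\ge\sum_j\mathrm E\log Y_{j,u}-\log K,$$
where the sums run over $\lceil r/\nu\rceil\le j\le J$. Summing along the optimal path gives
$$\sum_{j=1}^J\mathrm E\log Z_j(v_{j\nu})\ge-J(4+\nu\log K).$$
All terms are nonpositive. So one term with $j>J/2$ is at least $-8-2\nu\log K$, and Jensen's inequality gives $\mathrm EZ_j(v_{j\nu})\ge8\tau$.

*The improved estimate.* Let $\Phi_j$ be the optimal root value of the payoff $\Phi+2w\,\mathrm EZ_j$, placed at height $j\nu$. At the root, put
$$R=\max_{j>J/2}\frac{\Phi_j-\Phi}{2w}.$$
The upper bound gives $R\le3\tau$ if $W\le\tau$. The lower bound gives $R\ge7\tau$ if $W\ge1-\tau$. Since $V-\Phi=2w(W-\frac12)$, the number
$$\Phi+2w\operatorname{clip}_{[-\tau/2,\tau/2]}(R-5\tau)$$
is within $(1-\tau)w$ of $V$ in both cases, and also when $\tau<W<1-\tau$.

Estimate $\Phi$ to RMS error $\xi$. Estimate each $\Phi_j$ to error $4\xi$ by using the rate $g$ on payoffs $(\hat\Phi+2wZ_j)/3$. The additional error is at most $(2+2m)\xi\le\tau w/2$, as (7) requires.

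*Size.* In a call to $Z_j$ at height $r=j\nu$, the indices along the first $d$ levels are nonincreasing and drop by at most $\lfloor d/\nu\rfloor$. The number of calls at depth $d$ is therefore at most
$$\binom{d+\lfloor d/\nu\rfloor}{d}\le\big(e(\nu+1)\big)^{d/\nu}\le e^{g_*d/2}.$$
An offset estimate at height $r'$ has size at most $e^{gr'}\Pi\,S(h,w)$. For $r\ge m/2$, one sample of $Z_j$ thus has size at most
$$e^{gr}\Pi\big(S(h,w)+e^{-g_*m/4}S(h,w/2)\big).$$
The remaining $m-r$ levels multiply this by $e^{g(m-r)}\Pi$. This proves (7).

*Iteration.* Put $\sigma=g_*m/4$, $n=\lceil\sqrt m\rceil$ and $M=nm$. For $w\ge2^{-n}M^{-3}$, we have $\Pi=e^{o(m)}$. Since $e^{-\sigma}2^\sigma\le1$, induction on $i\le n$ using (7) gives
$$S(im,\alpha)\le\exp\big(i(gm-\tau\sigma/2+o(m))\big)\,\alpha^{-\sigma}\qquad(\alpha\ge2^{i-n}M^{-3}).$$
At $i=n$ this reads
$$S(M,M^{-3})\le\exp\big((g-\tau g_*/8+o(1))M\big).$$
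By (6), some rate below $g_*$ is admissible, a contradiction. Hence $g_*=0$. □
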